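# The Limits of Adapting to Tail Shape in CVaR Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional Value at Risk (CVaR) of an arm depends only on its worst $\alpha$-fraction of outcomes, so one may hope to learn quickly when those outcomes are tightly clustered. We determine, up to universal constants, how far this hope holds in $K$-armed bandits with $\alpha\le 1/2$ and a known horizon $n\ge K/\alpha$. An algorithm's worst-case regret on arms with zero tail variance gives a lower bound on its worst-case regret over every class of tail shapes that is closed downward in the convex order. An algorithm with one tuning parameter matches all these bounds simultaneously, without logarithmic factors.

For rewards in $[0,1]$, the worst-case regret at zero tail variance times the overall worst-case regret is always $\Omega(nK/\alpha)$. For unbounded rewards with CVaRs in $[0,1]$ and tail variance at most 1, the minimax regret is $\Theta(n^{3/4}(K/\alpha)^{1/4})$. In the latter setting, once $n$ exceeds a constant times $K^2/\alpha$, adding any nonincreasing count-based bonus to the empirical CVaR loses a further factor $\Omega(K^{1/4})$.

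## 1 Introduction

A bandit algorithm has to decide how many samples an arm deserves before it is given up. When arms are ranked by their means, the observed spread of the rewards is a good guide. For rewards in $[0,1]$ with variances at most $\sigma^2$, UCB-V [2] has regret $O(\sigma\sqrt{nK\ln n}+K\ln n)$ without being told $\sigma$.

In risk-sensitive applications arms are often ranked by CVaR, the mean of the worst $\alpha$-fraction of outcomes. Tamkin, Keramati, Dann and Brunskill [1] argued that exploration for this objective should also respond to the shape of the distribution. In particular, they suggested that a small *tail variance* should make an arm quick to evaluate. Their algorithm CVaR-UCB does respond to shape, and it outperforms direct bonuses in their experiments. Their regret bounds, however, contain no measure of shape.

We ask how much such bounds can be improved by taking the shape of the tail into account. For $\alpha\le1/2$ and a known horizon $n\ge K/\alpha$, we characterize up to constants the best worst-case guarantees that an algorithm can hold simultaneously over classes of tails with limited dispersion. The optimal guarantees form a one-parameter family, indexed by the regret incurred when every tail is a single point.

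The picture differs sharply from the risk-neutral one. With bounded rewards, polylogarithmic regret at zero tail variance forces nearly linear regret elsewhere. With unbounded rewards and bounded CVaRs, even a known bound on the tail variance gives only regret of order $n^{3/4}$.

The cause is the upper edge of the tail. Among $r$ samples that appear to lie in the tail, the membership of about $\sqrt r$ is uncertain. A fraction $r^{-1/2}$ of a tail with variance $\sigma^2$ can move its mean by $\sigma r^{-1/4}$. Our algorithm therefore discards the doubtful samples, and only then applies optimism.

## 2 Related Work

For rewards in $[0,U]$, Tamkin et al. [1] bound the regret of CVaR-UCB by $O(\frac U\alpha\sqrt{nK\ln n})$. Wang, Kallus and Sun [3] prove a lower bound of order $U\sqrt{nK/\alpha}$ and match it up to logarithms. Chen [4] obtains the same leading dependence on $\alpha$ in tabular reinforcement learning without density assumptions. These rates do not depend on tail shape. The two-point arms in our lower bounds are rescaled versions of those in [3].

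Baudry et al. [5] attain the optimal coefficient of $\ln n$ on fixed instances with bounded rewards, and Agrawal et al. [6] solve CVaR best-arm identification under moment constraints. Those optimality results are asymptotic for a fixed instance, whereas ours are uniform over a class at a finite horizon. In estimation, Bartl and Eckstein [7] show that the error must contain a term governed by the Lipschitz constant of the quantile function. This is the closest precedent we know for the edge effect. We make no such regularity assumption.

Trade-offs between regret guarantees are known for the mean objective, with favored arms [8], unknown range [9] and unknown moments [10]. As in those works, we turn a guarantee on easy instances into a limit on exploration. Here a polynomial trade-off appears even when the range is known. Our upper bound uses the regret decomposition of MOSS [11, 12], an empirical dispersion term in the spirit of [2], and a bonus inversely proportional to the sample size, as used by Simchi-Levi et al. [13] for a different purpose.

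## 3 Background and Notation

Throughout, $K\ge2$, $0<\alpha\le1/2$, and the horizon $n\ge K/\alpha$ is known. We set
$$\eta=\sqrt{K/(\alpha n)}\le1 .$$
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We write $x^+=\max(x,0)$ and $x^-=(-x)^+$.

Let $F^{-1}(u)=\inf\{x:F(x)\ge u\}$, and let $\xi$ be uniform on $(0,1)$. The *tail* of an arm with CDF $F$ is $F^{-1}(\alpha\xi)$, and its mean is $\mathrm{CVaR}_\alpha(F)$. The *shape* of the arm is the law of
$$S=F^{-1}(\alpha\xi)-\mathrm{CVaR}_\alpha(F).$$
The tail variance is $\mathbb E S^2$. An arm is *flat* if $S=0$.

Arm $a$ has CVaR $c_a$, shape $S_a$ and gap $\Delta_a=\max_i c_i-c_a$, and is pulled $T_a(n)$ times. As in [1], the CVaR-regret is $R_n^\alpha=\sum_a\Delta_a\mathbb E\,T_a(n)$.

We consider two models. In the *bounded model*, which is that of [1], rewards lie in $[0,U]$. In the *unbounded model*, only the CVaRs must lie in $[0,U]$.

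Write $S'\preceq S$ if $\mathbb E\phi(S')\le\mathbb E\phi(S)$ for every convex $\phi$. This is the convex order. A *shape class* is a nonempty set $\mathcal S$ of mean-zero laws such that $S'\preceq S\in\mathcal S$ implies $S'\in\mathcal S$. In the bounded model, all classes are restricted to $|S|\le U$. Examples include the flat class $\{0\}$, the variance class
$$\mathcal V_\sigma=\{S:\mathbb ES^2\le\sigma^2\},$$
and the set of shapes dominated by any one given shape.

We write $R(\pi,\mathcal S)$ for the supremum of the regret of algorithm $\pi$ over the instances of the model whose arms all have shapes in $\mathcal S$.

Two quantities describe the lower and upper sides of a shape:
$$\Gamma(S)=\inf_{z\ge0}\Big\{\mathbb E(S^--z)^++\eta\sqrt{\mathbb E\min(S^-,z)^2}\Big\},\qquad
\Phi_\lambda(S)=\inf_{L\ge0}\Big\{\mathbb E(S-L)^++\frac{L^2}{\lambda}\Big\}.$$
Our results are stated in terms of
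$$\mathfrak R_\lambda(\mathcal S)=\min\Big\{nU,\ \frac{K\lambda}{\alpha}+n\sup_{S\in\mathcal S}\big[\Gamma(S)+\Phi_\lambda(S)\big]\Big\}.$$

## 4 Algorithm and Lower Bound

Algorithm 1 samples each arm in blocks of roughly doubling size. It keeps slightly less than the lowest $\alpha$-fraction of a block, so the retained samples usually all belong to the true tail. Each index uses only the latest block, which prevents one misleading block from having a lasting effect.

> **Algorithm 1: Tail-UCB($\lambda$)**
>
> **Input:** risk level $\alpha$, horizon $n$, parameter $\lambda>0$.
>
> For $j\ge0$, let $r_j=400\cdot2^j$ and $m_j=\lceil(r_j+6\sqrt{r_j})/\alpha\rceil$.
>
> To *play block $j$* of an arm, pull it $m_j$ times and sort these rewards as $X_{(1)}\le X_{(2)}\le\cdots$. With $r=r_j$, replace the arm's index by
> $$I_j=\frac1r\left[\sum_{i=1}^rX_{(i)}+\Big(1+\frac1{\eta\sqrt r}\Big)\sqrt{\sum_{i=1}^r\big(X_{(r+1)}-X_{(i)}\big)^2}+\lambda\right].$$
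>
> 1. Play block 0 of every arm.
> 2. Repeatedly play the next block of an arm with the largest index.
>
> Stop as soon as $n$ pulls have been made.

The next two theorems are proved in Appendix A.

**Theorem 1.** *For any $\lambda>0$ and any arms with finite CVaRs, Tail-UCB($\lambda$) satisfies*
$$R_n^\alpha\lesssim\frac{K\lambda}\alpha+n\max_a\big[\Gamma(S_a)+\Phi_\lambda(S_a)\big]+\frac1\alpha\sum_a\Delta_a .$$
*In either model, if $\lambda\ge U$, its worst-case regret on every shape class $\mathcal S$ is therefore $O(\mathfrak R_\lambda(\mathcal S))$.*

**Theorem 2.** *In either model, let $\pi$ be any algorithm, possibly randomized. Put $B=R(\pi,\{0\})$ and $\lambda=16\alpha B/K$. Then $\lambda\ge U$, and*
$$R(\pi,\mathcal S)\gtrsim\mathfrak R_\lambda(\mathcal S)\qquad\text{for every shape class }\mathcal S.$$

Thus, for every algorithm there is a single $\lambda$ for which Tail-UCB($\lambda$) does as well, up to a universal factor, on all shape classes at once. In particular,
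$$\inf_\pi R(\pi,\mathcal S)\asymp\inf_{\lambda\ge U}\mathfrak R_\lambda(\mathcal S).\tag{1}$$
Since $\Gamma$ does not involve $\lambda$, the lower side of the tail needs no tuning. The trade-off is between regret on flat arms and the upper side of the tail.

## 5 Comparison with CVaR-UCB and Direct Bonuses

After pulling each arm once, CVaR-UCB [1] lowers the empirical CDF of an arm with $T$ samples by $\epsilon_T=\sqrt{\ln(2n^2)/(2T)}$ on $[0,U)$, truncating at zero. It plays the arm whose modified CDF has the largest CVaR. Its worst-case bound turns out to be tight already at zero tail variance.

**Proposition 3.** *In the bounded model, if $n\ge4K\ln(2n^2)/\alpha^2$, there is an instance with flat arms on which CVaR-UCB has regret at least $\frac{U}{320\alpha}\sqrt{nK\ln(2n^2)}$.*

The preference of [1] for working with the samples, rather than with the empirical CVaR alone, does have a minimax justification. A *direct-bonus algorithm* pulls each arm once and then maximizes $\mathrm{CVaR}_\alpha(\hat F_a)+b(T_a)$. Here $\hat F_a$ is the empirical CDF of the arm's $T_a$ rewards, and $b$ is a nonincreasing real-valued function that may depend on $n,K,\alpha,U,\sigma$. Brown-UCB from [1] has this form. Algorithms that clip rewards or vary the bonus with the round are outside this definition.

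**Proposition 4.** *There is a universal $C_0$ such that, in the unbounded model with $0<\sigma\le U$ and $n\ge C_0K^2/\alpha$, every direct-bonus algorithm satisfies*
$$R(\pi,\mathcal V_\sigma)\gtrsim\sigma\, n^{3/4}K^{1/2}\alpha^{-1/4}.$$

The optimal dependence on the number of arms in this term is $K^{1/4}$, as we show next. Proofs for this section and the next are in Appendix B.

## 6 Examples

### 6.1 Known Tail Moments

**Corollary 5.** *Let $p>1$, $0<\sigma\le U$ and $\mathcal S=\{S:\mathbb E|S|^p\le\sigma^p\}$. Then*
$$\inf_\pi R(\pi,\mathcal S)\asymp\frac{KU}\alpha+
\begin{cases}n\sigma\eta^{1-1/p}&\text{in the unbounded model},\\[2pt]
n\min\{\sigma\eta^{1-1/p},\,U\eta\}&\text{in the bounded model}.\end{cases}$$

For $p=2$, the term $n\sigma\eta^{1/2}$ equals $\sigma n^{3/4}(K/\alpha)^{1/4}$. With bounded rewards, a bound on the tail variance does not improve the rate until $\sigma^2$ falls below $U^2\sqrt{K/(\alpha n)}$. Taking $\sigma=U$ gives the unrestricted rate $\Theta(U\sqrt{nK/\alpha})$ for expected regret, without the logarithms of [3].

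### 6.2 Unknown Tail Variance

**Corollary 6.** *In the bounded model, every algorithm with $B=R(\pi,\{0\})$ satisfies, for all $0<\sigma\le U$,*
$$R(\pi,\mathcal V_\sigma)\gtrsim B+n\min\Big\{\Big(\frac{\sigma^4K}{\alpha B}\Big)^{1/3},\ \frac{U^2K}{\alpha B}\Big\}.$$
*Conversely, for any $B\in[KU/\alpha,nU]$, Tail-UCB($\alpha B/K$) attains the right side up to a constant for all $\sigma\in[0,U]$ simultaneously.*

The class $\mathcal V_U$ admits every bounded instance, and the corollary gives
$$R(\pi,\{0\})\cdot R(\pi,\mathcal V_U)\gtrsim U^2nK/\alpha .$$
An algorithm with the optimal worst-case rate therefore gains at most a constant factor when the instances are restricted to zero tail variance.

### 6.3 Dependence on the Direction of Skew

**Corollary 7.** *In either model, for $0<\sigma\le U$, the class $\{S:\mathbb ES^2\le\sigma^2,\ S\le\sigma\}$ has minimax regret of order $KU/\alpha+\sigma\sqrt{nK/\alpha}$.*

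This class still allows rare catastrophic outcomes. The exponent $3/4$ thus comes from the best outcomes within the tail.

## 7 Conclusion

For $\alpha\le1/2$ and a known horizon $n\ge K/\alpha$, we have characterized up to constants how worst-case CVaR-regret can depend on the shape of the tail. Our constants are not tuned for practice. The results do not conflict with the experiments of [1], since the instances responsible for the trade-off have a jump in the quantile function at or just below level $\alpha$. Unknown horizons and the transition to the risk-neutral case as $\alpha\to1$ are left open.

## References

[1] A. Tamkin, R. Keramati, C. Dann and E. Brunskill. Distributionally-aware exploration for CVaR bandits. 2019.

[2] J.-Y. Audibert, R. Munos and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.

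[3] K. Wang, N. Kallus and W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*, 2023.

[4] Y. Chen. Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960, 2026.

[5] D. Baudry, R. Gautron, E. Kaufmann and O.-A. Maillard. Optimal Thompson sampling strategies for support-aware CVaR bandits. *ICML*, 2021.

[6] S. Agrawal, W. M. Koolen and S. Juneja. Optimal best-arm identification methods for tail-risk measures. *NeurIPS*, 2021.

[7] D. Bartl and S. Eckstein. Optimal nonparametric estimation of the expected shortfall risk. arXiv:2405.00357.

[8] T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

[9] H. Hadiji and G. Stoltz. Adaptation to the range in K-armed bandits. *JMLR*, 2023.

[10] G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.

[11] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

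[12] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[13] D. Simchi-Levi, Z. Zheng and F. Zhu. A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969.

[14] M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

# Appendices

## A Proofs of the main theorems

We use the Chernoff and Bernstein inequalities in the following form. If $N$ is a sum of independent $[0,1]$-valued variables, with mean $\mu$ and variance at most $v$, then for $k\ge\mu$ and $\ell>0$,
$$\mathbb P(N\ge k)\le(\mu/k)^ke^{k-\mu},\qquad \mathbb P(N\le\mu/2)\le e^{-\mu/8},\qquad \mathbb P(N-\mu>\sqrt{2v\ell}+\ell)\le e^{-\ell}.$$
The Euclidean norm of a vector is written $\|\cdot\|$.

### A.1 Upper bound

We begin with a self-normalized inequality, proved by a standard truncation argument.

**Lemma A.1.** *Let $A_1,\dots,A_r$ be i.i.d., bounded and nonnegative. For all $x>0$,*
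$$\mathbb P\Big(\sum_i(A_i-\mathbb EA_i)>x\|A\|\Big)\le3e^{-x^2/49}.$$

*Proof.* Let $\ell=x^2/49$. Suppose first that $r\mathbb P(A_1>0)\le8\ell$. With probability at least $1-e^{-\ell}$, at most $16\ell$ entries are nonzero. Cauchy–Schwarz then gives $\sum_iA_i\le4\sqrt\ell\|A\|$.

Otherwise, by continuity, choose $u>0$ so that $a_i=\min(A_i/u,1)$ satisfies $r\mathbb Ea_1^2=8\ell$. With probability at least $1-3e^{-\ell}$,
$$4\ell\le\sum_ia_i^2\le16\ell\qquad\text{and}\qquad\sum_i(a_i-\mathbb Ea_i)\le5\ell.$$
On this event $\|A\|\ge2u\sqrt\ell$, and at most $16\ell$ entries exceed $u$. Hence
$$\sum_i(A_i-\mathbb EA_i)\le u\sum_i(a_i-\mathbb Ea_i)+\sum_iA_i\mathbf 1\{A_i>u\}\le5u\ell+4\sqrt\ell\|A\|\le7\sqrt\ell\|A\|.\qquad\square$$

For the next three lemmas, fix an arm with shape $S$ and generate all its blocks in advance. Translating the rewards translates the index, so we may assume its CVaR is 0. Let $y(w)=F^{-1}(\alpha w)$ for $0<w<1/\alpha$. This function is nondecreasing and $\int_0^1y=0$, so $y(w)\ge0$ for $w\ge1$.

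Consider one block, dropping the subscript $j$. Write its rewards as $F^{-1}(V_1),\dots,F^{-1}(V_m)$ with $V_i$ independent and uniform, and put
$$\tau=V_{(r+1)}/\alpha,\qquad\nu=y(\tau),\qquad\rho=(1/\tau-1)^+,\qquad x=\frac1{\eta\sqrt r}.$$
Given $\tau$, the $r$ retained samples, taken in random order, are i.i.d. copies $X_1,\dots,X_r$ of $y(\tau\xi)$. With $D_i=\nu-X_i\ge0$,
$$rI=\sum_iX_i+(1+x)\|D\|+\lambda.\tag{2}$$

**Lemma A.2 (Location of the cut).** *In every block, $\mathbb P(1/2\le\tau\le1-r^{-1/2})\ge5/6$ and $\mathbb E\rho^3\lesssim r^{-3/2}$.*

*Proof.* Since $r\ge400$, we have $r+6\sqrt r\le\alpha m\le r+6\sqrt r+1\le4r/3$. The event $\tau\le t$ says that a $\mathrm{Bin}(m,\alpha t)$ count is at least $r+1$.

For $t=1-r^{-1/2}$, the mean of this count lies in $[r+4\sqrt r,2r]$. Chebyshev's inequality gives $\mathbb P(\tau>t)\le1/8$. For $t=1/2$, the mean is at most $2r/3$, so $\mathbb P(\tau\le1/2)\le6/r$. These sum to less than $1/6$.

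Next let $q=\alpha m/(r+1)\in[1,1+6/\sqrt r]$ and $W=(\ln(1/(q\tau)))^+$. For $u>0$, the Chernoff bound at $t=e^{-u}/q$ gives
$$\mathbb P(W>u)\le e^{-(r+1)(u+e^{-u}-1)}\le e^{-r\min(u,u^2)/3}\le2e^{-u\sqrt r/3}.$$
As $\sqrt r\ge20$,
$$\mathbb E(e^W-1)^3\le6\int_0^\infty u^2e^{3u-u\sqrt r/3}\,du\le6\int_0^\infty u^2e^{-u\sqrt r/6}\,du\lesssim r^{-3/2}.$$
The claim follows from $\rho\le q(e^W-1)+q-1$. $\square$

Let $\varepsilon(S)=\lambda\eta^2+\Gamma(S)+\Phi_\lambda(S)$. For arbitrary $L,z\ge0$, define
$$h_+=\mathbb E(S-L)^+,\quad h_-=\mathbb E(S^--z)^+,\quad s=\sqrt{\mathbb E\min(S^-,z)^2},\quad\psi(u)=\max(-z,\min(u,L)).$$
Because $\eta L\le\lambda\eta^2+L^2/\lambda$,
$$\inf_{L,z}\big\{\lambda\eta^2+h_++h_-+L^2/\lambda+\eta(L+s)\big\}\le2\varepsilon(S).\tag{3}$$

**Lemma A.3 (Approximate optimism).** $\ \mathbb E\sup_j(-I_j)^+\lesssim\varepsilon(S)$.

*Proof.* Fix $L,z\ge0$. In each block, put
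$$X_i'=\max\{\min(X_i,L),\min(-z,\nu)\},\qquad G_i=(\min(-z,\nu)-X_i)^+,\qquad A_i=\psi(\nu)-\psi(X_i).$$
Checking the cases $\nu\ge-z$ and $\nu<-z$ shows that
$$X_i\ge X_i'-G_i,\qquad X_i'=\min(\nu,L)-A_i,\qquad 0\le A_i\le D_i,\qquad 0\le G_i\le D_i.$$
Let $\mu=\mathbb E[X_1'\mid\tau]$ and $M=\sum_i(A_i-\mathbb E[A_i\mid\tau])$. Since $(1+x)\|D\|\ge\max_iG_i+x\|A\|$, equation (2) yields
$$(-I)^+\le\Big(-\mu-\frac\lambda r\Big)^++\frac{(M-x\|A\|)^+}r+\frac{\sum_iG_i-\max_iG_i}r.$$
We bound the expected supremum over blocks of each term.

*First term.* We have $\mu\ge\tau^{-1}\int_0^\tau\min(y,L)$ and $\int_0^1\min(y,L)=-h_+$. If $\tau\ge1$, monotonicity gives $\mu\ge-h_+$. If $\tau<1$, then $\tau\mu\ge-h_+-L(1-\tau)$. In both cases,
$$-\mu\le h_++h_+\rho+L\rho.$$
Lemma A.2 gives $\sum_j\mathbb E\rho_j\lesssim1$. For $L>0$, set $t_j=L\sqrt{r_j}/\lambda$. The same lemma and the inequality $(u-v)^+\le\min(u,u^3/v^2)$ give
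$$\mathbb E(L\rho_j-\lambda/r_j)^+\lesssim\frac{L^2}\lambda\min(1/t_j,t_j).$$
The $t_j$ form a geometric sequence with ratio $\sqrt2$, so these terms sum to $O(L^2/\lambda)$. The first term contributes $O(h_++L^2/\lambda)$.

*Second term.* The function $\min(y^-,z)^2$ is nonnegative and nonincreasing, with integral $s^2$ over $(0,1)$. Therefore
$$\mathrm{Var}(A_1\mid\tau)\le\mathbb E[\psi(X_1)^2\mid\tau]\le L^2+(1+\rho)s^2,$$
and $\mathbb EM^2\lesssim r(L+s)^2$. Applying Lemma A.1 given $\tau$, and then Cauchy–Schwarz,
$$\frac{\mathbb E(M-x\|A\|)^+}r\lesssim\frac{L+s}{\sqrt r}e^{-x^2/98}=\eta(L+s)\,xe^{-x^2/98}.$$
The $x_j$ are geometric with ratio $1/\sqrt2$, so the sum over blocks is $O(\eta(L+s))$.

*Third term.* For $t>0$, let $p(t)=\mathbb P(S<-z-t)$, and let $N_j(t)$ count the rewards of block $j$ below $-z-t$. Then
$$\sum_iG_i-\max_iG_i=\int_0^\infty(\#\{i:G_i>t\}-1)^+dt\le\int_0^\infty(N_j(t)-1)^+dt.$$
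Fix $t$ with $p=p(t)>0$. Since $y\ge0$ beyond 1, $N_j$ is $\mathrm{Bin}(m_j,\alpha p)$. Its mean is at most $b_j=2r_jp$, so
$$\mathbb E(N_j-1-b_j)^+\le\min\Big\{\mathbb E\tbinom{N_j}2,\sqrt{\mathrm{Var}N_j}\Big\}\le\min(b_j^2,\sqrt{b_j}).$$
Consequently
$$\mathbb E\sup_j\frac{(N_j-1)^+}{r_j}\le2p+2p\sum_j\min(b_j,b_j^{-1/2})\lesssim p.$$
If $p(t)=0$, all $N_j(t)$ vanish almost surely. As $\int_0^\infty p(t)\,dt=h_-$, the third term contributes $O(h_-)$.

Adding the three contributions and using (3) proves the lemma. $\square$

**Lemma A.4 (The index is often small).** *There is a universal $C_1$ such that, for every $j$,*
$$\mathbb P\Big(I_j>C_1\varepsilon(S)\Big(1+\frac1{\eta^2r_j}\Big)\Big)\le\frac13 .$$

*Proof.* Fix $L,z\ge0$, and put $h=h_++h_-$ and $v=L+s$. Condition on a value $\tau\in[1/2,1-r^{-1/2}]$.

The variable $X_1$ has nonpositive mean, and its law is at most twice the law of $S$. Hence $\mathbb E[\psi(X_1)^2\mid\tau]\le2v^2$ and $\mathbb E[|X_1-\psi(X_1)|\mid\tau]\le2h$. Also $h_+\ge(1-\tau)(\nu-L)^+$, so $\nu^+\le L+h\sqrt r$.

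Split $X_i$ into $\psi(X_i)$ and the remainder. Centering both parts gives the first bound below, and $D_i\le\nu^++|X_i|$ gives the second:
$$\mathbb E\Big[\Big(\sum_iX_i\Big)^+\Bigm|\tau\Big]\le v\sqrt{2r}+4rh,\qquad\mathbb E\big[\|D\|\bigm|\tau\big]\le3v\sqrt r+3rh.$$
By (2) and $r^{-1/2}=\eta x$,
$$\mathbb E[I^+\mid\tau]\lesssim(1+x)(h+\eta vx)+\lambda\eta^2x^2\lesssim(1+x^2)(h+\eta v+\lambda\eta^2).$$
Optimizing with (3) gives $\mathbb E[I^+\mid\tau]\lesssim(1+x^2)\varepsilon(S)$. For large enough $C_1$, Markov's inequality bounds the conditional failure probability by $1/6$. The excluded values of $\tau$ have probability at most $1/6$. $\square$

**Proof of Theorem 1.** Let arm 1 be optimal, let $I_{a,j}$ be the index from block $j$ of arm $a$, and put
$$\varepsilon=\max_a\varepsilon(S_a),\qquad Z=\sup_j(c_1-I_{1,j})^+.$$
Pulls of arms with $\Delta_a\le2Z+4C_1\varepsilon$ cost at most $n(2Z+4C_1\varepsilon)$ in total. By Lemma A.3, this has expectation $O(n\varepsilon)$.

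For an arm with $\Delta_a>4C_1\varepsilon$, let $J_a$ be the first $j$ with $I_{a,j}\le c_a+\Delta_a/2$. If also $\Delta_a>2Z$, this index is below every index of arm 1. The arm then receives no further block, and is pulled at most $\sum_{j\le J_a}m_j\le4r_{J_a}/\alpha$ times.

Let $j_a$ be the first $j$ with $r_j\ge4C_1\varepsilon/(\eta^2\Delta_a)$. Blocks are independent, so Lemma A.4 gives $\mathbb P(J_a\ge j_a+i)\le3^{-i}$. Thus
$$\mathbb E\,r_{J_a}\le r_{j_a}\sum_{i\ge0}(2/3)^i\lesssim1+\frac{\varepsilon}{\eta^2\Delta_a}.$$
Multiplying by $4\Delta_a/\alpha$ and summing over arms, with $K/(\alpha\eta^2)=n$, gives $R_n^\alpha\lesssim n\varepsilon+\sum_a\Delta_a/\alpha$. This is the first claim. The second follows from $\Delta_a\le U\le\lambda$ and $R_n^\alpha\le nU$. $\square$

### A.2 Lower bound

For mean-zero $J$ and $S$, the relation $J\preceq S$ is equivalent to
$$\mathbb E(J-t)^+\le\mathbb E(S^+-t)^+\quad\text{and}\quad\mathbb E(-J-t)^+\le\mathbb E(S^--t)^+\qquad\text{for all }t\ge0\tag{4}$$
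[14, Section 3.A]. By Jensen's inequality, the first condition holds if $J\le\mathbb ES^+$, and the second holds if $-J\le\mathbb ES^-$. Note that $\mathbb ES^+=\mathbb ES^-$, and that every shape class contains 0.

Let $P_{L,\theta}$ put mass $\alpha(1-\theta)$ at 0 and the rest at $L$. Its CVaR is $L\theta$, and its shape is
$$J_{L,\theta}=L(\mathrm{Ber}(\theta)-\theta).$$
In particular, $P_{L,0}$ is flat. Bounding the KL divergence by the $\chi^2$ divergence gives, for $\theta\le1/2$,
$$\mathrm{KL}(P_{L,0}\|P_{L,\theta})\le\frac{\alpha^2\theta^2}{\alpha(1-\theta)(1-\alpha+\alpha\theta)}\le4\alpha\theta^2.\tag{5}$$

**Lemma A.5 (Flat arms).** *Every algorithm has $R(\pi,\{0\})\ge KU/(16\alpha)$.*

*Proof.* Let $n_0=\lceil K/(4\alpha)\rceil\le n$. In a reference instance, all arms are $P_{U,0}$. In instance $a$, arm $a$ is replaced by the constant $U$.

Let $E_a$ be the event that arm $a$ returns 0 in the first $n_0-1$ rounds of the reference run. Then $\sum_a\mathbb P(E_a)\le\alpha(n_0-1)\le K/4$. Couple the runs so that, outside $E_a$, instance $a$ has the same first $n_0$ actions as the reference.

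Averaged over $a$, the expected number of pulls of arm $a$ in the first $n_0$ rounds of instance $a$ is at most $n_0/K+n_0/4\le3n_0/4$. Some instance therefore has regret at least $Un_0/4$. $\square$

**Lemma A.6 (Testing).** *Let $P,P'$ have CVaRs $c$ and $c+d$, with $d>0$. Let $R_0$ be the regret of $\pi$ when arm 1 is the constant $c+d/2$ and all other arms are $P$. One of those arms can be replaced by $P'$ so that the new regret $R_1$ satisfies*
$$\max(R_0,R_1)\ge\frac{nd}{16}\exp\Big(-\frac{4R_0}{dK}\,\mathrm{KL}(P\|P')\Big).$$

*Proof.* In the first instance, $\sum_{a\ge2}\mathbb ET_a(n)=2R_0/d$. Replace an arm $a\ge2$ with $\mathbb ET_a(n)\le4R_0/(dK)$.

Let $E=\{T_1(n)\le n/2\}$. Then $R_0\ge\frac{nd}4\mathbb P_0(E)$ and $R_1\ge\frac{nd}4\mathbb P_1(E^c)$. The Bretagnolle–Huber inequality and the divergence decomposition [12, Theorem 14.2 and Lemma 15.1] give
$$\mathbb P_0(E)+\mathbb P_1(E^c)\ge\tfrac12\exp\big(-\mathbb E_0T_a(n)\,\mathrm{KL}(P\|P')\big).\qquad\square$$

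**Lemma A.7 (Upper side of the tail).** *If $\lambda\ge U$ and $R(\pi,\{0\})\le K\lambda/\alpha$, then $R(\pi,\mathcal S)\gtrsim n\min\{\Phi_\lambda(S),U\}$ for every shape class $\mathcal S$ and every $S\in\mathcal S$.*

*Proof.* We may assume $S\ne0$. Let $L_0>0$ solve $\mathbb E(S-L_0)^+=L_0^2/\lambda$, so that $\Phi_\lambda(S)\le2L_0^2/\lambda$. Put
$$L=\min(L_0,\sqrt{\lambda U}),\qquad\theta=\frac L{16\lambda}\le\frac1{16}.$$
Then $L\theta\le U$. In the bounded model, $S\le U$ also forces $L\le U$. So $P_{L,0}$ and $P_{L,\theta}$ are allowed in the model at hand.

We check (4) for $J=J_{L,\theta}$, using $L\theta\le L^2/\lambda\le\mathbb E(S-L)^+$. For $t\ge L$ we have $\mathbb E(J-t)^+=0$. For $0\le t<L$ we have $\mathbb E(J-t)^+\le L\theta\le\mathbb E(S-t)^+$. Finally, $-J\le L\theta\le\mathbb ES^+=\mathbb ES^-$. Thus $J\in\mathcal S$.

Apply Lemma A.6 to $P_{L,0}$ and $P_{L,\theta}$, with $d=L\theta$. The first instance is flat, so $R_0\le K\lambda/\alpha$. By (5), the exponent has magnitude at most $16\lambda\theta/L=1$. Hence $R(\pi,\mathcal S)\ge nL^2/(256e\lambda)$, and $L^2/\lambda\ge\min\{\Phi_\lambda(S)/2,U\}$. $\square$

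**Lemma A.8 (Lower side of the tail).** *Every algorithm has $R(\pi,\mathcal S)\gtrsim n\min\{\Gamma(S),U\}$ for every shape class $\mathcal S$ and every $S\in\mathcal S$.*

*Proof.* Assume $S\ne0$, and let $A=S^-$. If $\mathbb P(A>0)\le\eta^2$, take $z=0$ and $f=\mathbf 1\{A>0\}$. Otherwise choose $z>0$ so that $f=\min(A/z,1)$ has $\mathbb Ef^2=\eta^2$. In both cases,
$$\mathbb Ef^2\le\eta^2,\qquad\Gamma(S)\le\mathbb E(A-z)^++z\,\mathbb Ef^2=\mathbb E[Af].$$

Consider rewards $u-\kappa\gamma\beta A$, where $\gamma\sim\mathrm{Ber}(\alpha)$ is independent of $(A,\beta)$. Given $A$, let $\beta\sim\mathrm{Ber}(1/2)$ under $P$ and $\beta\sim\mathrm{Ber}(1/2-f/4)$ under $P'$. The tail has the law of $u-\kappa\beta A$, so the CVaRs differ by $d=\kappa\mathbb E[Af]/4$.

In the bounded model, take $\kappa=1$ and $u=U$. In the unbounded model, take $\kappa=\min(1,4U/\mathbb E[Af])$ and $u=\kappa\mathbb EA/2$, so that the CVaRs are 0 and $d\le U$. Both arms are then allowed, and $d\ge\min\{\Gamma(S)/4,U\}$.

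Under either law, the shape is $J=\kappa(\mathbb E[\beta A]-\beta A)$. It satisfies $J\le\mathbb EA=\mathbb ES^+$ and $-J\le A=S^-$. By (4), $J\in\mathcal S$.

The reward is a function of $(\gamma,A,\gamma\beta)$, so data processing gives
$$\mathrm{KL}(P\|P')\le\alpha\,\mathbb E\big[-\tfrac12\ln(1-f^2/4)\big]\le\alpha\eta^2/2.$$
As $R_0\le nd/2$, the exponent in Lemma A.6 has magnitude at most $n\alpha\eta^2/K=1$. Hence $R(\pi,\mathcal S)\ge nd/(16e)$. $\square$

**Proof of Theorem 2.** Lemma A.5 gives $\lambda\ge U$. Since $0\in\mathcal S$, we have $R(\pi,\mathcal S)\ge B=K\lambda/(16\alpha)$. Lemmas A.7 and A.8 apply to each $S\in\mathcal S$. Averaging the three bounds and taking the supremum over $S$ proves the theorem. $\square$

## B Proofs for the comparisons and examples

### B.1 CVaR-UCB

**Proof of Proposition 3.** Let $\ell=\ln(2n^2)$ and $m=\lfloor n/(2K)\rfloor$. Then $m\ge n/(4K)\ge\ell/\alpha^2$, so $\sqrt{K\ell/n}\le\epsilon_m\le\alpha$. Let arm 1 be the constant $\Delta=U\epsilon_m/(20\alpha)$, and let the other arms be $P_{U,0}$.

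An arm of the second kind, with a fraction $\hat p$ of zeros among $T$ samples, has index $U(1-(\hat p-\epsilon_T)^+/\alpha)^+$. By Hoeffding's inequality, $\hat p\le\alpha+0.9\epsilon_T$ holds for all these arms and all $T\le m$ with probability at least $1-\frac n2e^{-0.81\ell}\ge\frac12$. On this event their indices are at least $U\min(1,\epsilon_T/(10\alpha))\ge2\Delta$ while $T\le m$.

After $m$ pulls, arm 1 has index exactly $\Delta$, because $\epsilon_m\le1-\alpha$. So either arm 1 is pulled at most $m$ times, or every other arm is pulled more than $m$ times. In both cases there are at least $n/8$ suboptimal pulls. The regret is at least $n\Delta/16$, which gives the claim. $\square$

### B.2 Direct bonuses

**Proof of Proposition 4.** Put
$$m=\lceil n/K^2\rceil,\quad H=\lceil n/2\rceil,\quad\theta=(\alpha m)^{-1/2},\quad L=\sigma/\sqrt\theta,\quad d=L\theta=\sigma\sqrt\theta.$$
For large $C_0$ we have $m\le n/3$, $\theta\le1/2$ and $d\le U$. Since $nd\asymp\sigma n^{3/4}K^{1/2}\alpha^{-1/4}$, it suffices to find an instance with regret $\gtrsim nd$.

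We use one consequence of the Berry–Esseen theorem. A binomial variable whose variance exceeds a universal constant lies at least two standard deviations above its mean with probability at least $0.01$, and likewise below. The binomials used here have variance at least $\alpha m/4\ge C_0/4$.

*Case 1: $b(m)-b(H)<d/2$.* Let arm 1 be the constant $d/2$, arm 2 be $P_{L,\theta}$, and any other arms be the constant 0. Arm 2 is optimal, and its tail variance is at most $L^2\theta=\sigma^2$.

The number of zeros in its first $m$ rewards has mean $\alpha m-\sqrt{\alpha m}$, so it is at least $\alpha m$ with probability at least $0.01$. On that event, the index of arm 2 after $m$ pulls is $b(m)<d/2+b(H)$. This is below the index of arm 1 throughout the first $H$ rounds. At least $H-m\ge n/6$ pulls then cost at least $d/2$ each.

*Case 2: $b(m)-b(H)\ge d/2$.* Let arm 1 be the constant $d/4$, and let the others be $P_{M,0}$. All arms are flat.

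For $a\ge2$, let $W_a(T)$ be $\alpha T$ minus the number of zeros in the first $T$ rewards of arm $a$. Its empirical CVaR is $MW_a(T)^+/(\alpha T)$. There are finitely many possible positive values of $W_a(T)$ with $T\le n$. We can therefore choose $M$ so that the index exceeds $d/4+b(H)$ whenever $W_a(T)>0$.

Call arm $a$ a *trap* if $W_a(T)>0$ for all $m\le T\le n$. For $T\le m$, its index is at least $b(m)>d/4+b(H)$. So a trap always has index above $d/4+b(H)$. If a trap exists, arm 1 is pulled at most $H$ times, and the remaining pulls cost at least $(n-H)d/4$.

It remains to show that a trap exists with constant probability. The walk $W_a$ has centered steps of size at most 1 and variance at most $\alpha$. Consider three successive events:

1. With probability at least $0.01$, $W_a(m)\ge\sqrt{\alpha m}$.
2. From there, by optional stopping, the walk reaches $[2\sqrt{\alpha n},\infty)$ before $(-\infty,0]$ with probability at least $\sqrt{\alpha m}/(2\sqrt{\alpha n}+1)\ge1/(3K)$.
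3. By Kolmogorov's maximal inequality, it then stays positive for $n$ further steps with probability at least $3/4$.

Together these make arm $a$ a trap, so each arm $a\ge2$ is a trap with probability at least $1/(400K)$. The $K-1$ arms are independent, so a trap exists with probability at least $1-e^{-1/800}$. $\square$

### B.3 Examples

We first note that for $0<L\le\lambda$, the shape $J=J_{L,L/(2\lambda)}$ satisfies
$$|J|\le L,\qquad\mathbb E|J|^p\le\frac{L^{p+1}}\lambda\quad(p\ge1),\qquad\Phi_\lambda(J)\ge\frac{L^2}{16\lambda}.\tag{6}$$
The first two bounds are direct. For the third, a threshold $L'\ge L/4$ has $L'^2/\lambda\ge L^2/(16\lambda)$. A threshold $L'<L/4$ has $\mathbb E(J-L')^+\ge\frac L{2\lambda}\cdot\frac L4$.

**Proof of Corollaries 5 and 6.** Let $\mathcal S$ be the moment class, and let $\lambda\ge U\ge\sigma$. Put $L=(\sigma^p\lambda)^{1/(p+1)}$ in the unbounded model. In the bounded model, take the minimum of this value and $U$. Then $L\le\lambda$ and $L^2/\lambda\le U$.

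Every $S\in\mathcal S$ satisfies $\mathbb E(|S|-L)^+\le L^2/\lambda$. Indeed, the left side is at most $\sigma^p/L^{p-1}$, and it is zero when $L=U$ in the bounded model. Taking both thresholds equal to $L$ gives
$$\Gamma(S)+\Phi_\lambda(S)\le3L^2/\lambda+\eta L\lesssim\lambda\eta^2+L^2/\lambda.$$
The shape in (6) belongs to $\mathcal S$, so
$$\mathfrak R_\lambda(\mathcal S)\asymp n\min\{U,\ \lambda\eta^2+L^2/\lambda\}.\tag{7}$$

In the unbounded model, $L^2/\lambda$ decreases in $\lambda$ and crosses $\lambda\eta^2$ at the value $\sigma\eta^{1-1/p}$. The infimum of their sum over $\lambda\ge U$ is therefore of order $U\eta^2+\sigma\eta^{1-1/p}$, which is at most $2U$. In the bounded model we also take the minimum with $\inf_{\lambda\ge U}(\lambda\eta^2+U^2/\lambda)=2U\eta$. Corollary 5 now follows from (1).

For Corollary 6, take $p=2$ in the bounded model, so that $L^2/\lambda=\min\{(\sigma^4/\lambda)^{1/3},U^2/\lambda\}$. Substitute $\lambda=16\alpha B/K$ in Theorem 2 and $\lambda=\alpha B/K$ in Theorem 1. Since $B\le nU$, the cap in (7) affects only constants. For $\sigma=0$, Theorem 1 directly gives $O(B)$. $\square$

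**Proof of Corollary 7.** Every shape in the class has $\Phi_\lambda\le\sigma^2/\lambda$, by taking $L=\sigma$, and $\Gamma\le\sigma\eta$, by letting $z\to\infty$. The choice $\lambda=U+\sigma/\eta$ gives the upper bound.

For the lower bound, the shape in (6) with $L=\sigma$ belongs to the class. For all $\lambda\ge U$ we have $\lambda\eta^2+\sigma^2/(16\lambda)\gtrsim U\eta^2+\sigma\eta$, and the right side is at most $2U$. The claim follows from (1). $\square$
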